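\documentclass{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\def\A{\mathbf{A}}
\def\C{\mathbf{C}}
\def\R{\mathbf{R}}
\def\W{\mathbf{W}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\S{\mathbf{S}}
\def\H{\mathbf{H}}
\def\X{\mathbf{X}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}

\title{From a Matrix to Its Sketch in Three Steps:\\
A Least-Squares Proof of the Bilateral Sampling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilateral sketching rebuilds a matrix $\A$ as $\C\W^\dagger\R$ from a few columns $\C$, a few rows $\R$, and their intersection $\W$. Zhang, Liu, Zhang, Xiong, Xing and Ye bounded its Frobenius error by the errors with which the samples encode the two factors of $\A$. Their proof enlarges the matrix, cuts it into blocks, and expands the error on every block. Can this construction be avoided? We show that it can. The matrix $\W^\dagger\R$ solves a least-squares problem in which the cluster assignment is a competing solution, and the bound follows from this comparison and the triangle inequality. The proof takes a few lines and allows $\W$ to be singular. It also improves both terms of the bound by a factor of the largest cluster size, after which both coefficients are optimal up to absolute constants.
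\end{abstract}

\section{Introduction}

A matrix sketch replaces a large matrix $\A\in\mathbb{R}^{m\times n}$ by a product of thin factors. One of the cheapest is the pseudo-skeleton $\C\W^\dagger\R$ \cite{skeleton}, which reads only $k$ columns and $k$ rows. Zhang \emph{et al.} \cite{cabs} related its accuracy to vector quantization. Write $\A=\P\Q^\top$, and cluster the rows of $\P$ and of $\Q$ around the sampled ones, with encoding errors $e^r,e^c$ and largest cluster size $T$. Their main result \cite[Theorem~1]{cabs} is
\begin{equation}\label{eq:old}
\|\A-\C\W^\dagger\R\|_F\le \sqrt{6k\theta}\,T^{3/2}\sqrt{e^r+e^c}
+k\theta T\,\|\W^\dagger\|_F\sqrt{e^re^c},
\end{equation}
where $\theta$ is the square of a Lipschitz constant of the data. This inequality is the basis of their cascaded sampling algorithm (see also \cite{kdd}). Their second theorem compares values of the bound in two rounds of that algorithm, and is not treated here.

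Is there a direct reason for (\ref{eq:old})? The one we give is as follows. The sketch fits $\R$ by the columns of $\W$, and then applies the fitted coefficients to $\C$. One available fit simply copies the representative of each column, and least squares does at least as well as copying. With $\S$ denoting the row assignment matrix, this controls the middle step of the chain
\begin{equation}\label{eq:chain}
\A\;\approx\;\S\R\;\approx\;\S\W\W^\dagger\R\;\approx\;\C\W^\dagger\R .
\end{equation}
The first step replaces each row by its representative, and the last step undoes that replacement. Adding the three errors proves (\ref{eq:old}) with a factor $T$ to spare.

\section{Related Work}

\subsection{Blockwise and Entrywise Bounds}

The proof in \cite{cabs} adapts the Nystr\"om analysis of Zhang, Tsang and Kwok \cite{ztk}. It adds virtual points until the clusters have equal size, and regroups the points into sets that meet each cluster once. This tiles the enlarged matrix by up to $T^2$ blocks of size $k\times k$. On each block, the pieces of $\A$, $\C$ and $\R$ are written as perturbations of $\W$, and the error is expanded into four terms. The block estimates are then summed by repeated use of the Cauchy--Schwarz inequality. As written, the expansion cancels $\W\W^\dagger$ and $\W^\dagger\W$, so it needs a small repair when $\W$ is singular. We take the clustered model and the use of a Lipschitz condition from these two papers. We do not use the padding, the regrouping, the block estimate or the summation over blocks. (Our comparisons are with the text of \cite{cabs}, not with the conference paper \cite{kdd}.)

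The closest later analysis we know is that of Cai, Nagy and Xi \cite{cnx}, extended to rectangular matrices by Cai, Chow and Xi \cite[Theorem~2.1]{ccx}. They apply the four-term expansion to a single entry. For any sampled row $i'$ and sampled column $j'$, they obtain
\begin{equation}\label{eq:entry}
|(\A-\C\W^\dagger\R)_{ij}|\le|\A_{ij}-\A_{i'j'}|+\epsilon_1+\epsilon_2+\|\W^\dagger\|_2\,\epsilon_1\epsilon_2,
\end{equation}
where $\epsilon_1=\|\C_{[i,:]}-\C_{[i',:]}\|$ and $\epsilon_2=\|\R_{[:,j]}-\R_{[:,j']}\|$. This estimate is designed for the maximum norm. Squaring and summing it does not give (\ref{eq:old}), because a factor of order $\sqrt{k}$ can be lost (Section~\ref{s:example}).

\subsection{Interpolation and Indicator Matrices}

The tools we use are standard. The norm of $\W^\dagger\R$ is a familiar amplification factor in CUR error bounds, for example in Park and Nakatsukasa \cite{park} and Budzinskiy \cite{bud}; the latter also passes from one-sided to two-sided approximation by a triangle inequality. Indicator matrices are the usual way to write $k$-means in matrix form, and they appear in work relating it to the Nystr\"om method for positive semi-definite matrices \cite{musco,oglic}. Our contribution is to use one indicator matrix to bound both the residual and the norm of $\W^\dagger\R$, which is all that (\ref{eq:chain}) requires of the pseudo-inverse.

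\section{Theoretic Analysis by Least Squares}

\subsection{The Error Bound}

Let $\A=\P\Q^\top\in\mathbb{R}^{m\times n}$, and let $\p_i$ and $\q_j$ be the rows of $\P$ and $\Q$. Choose lists $\mathcal{Z}^r$ and $\mathcal{Z}^c$ of $k$ row indices and $k$ column indices, and put
\[
\C=\A_{[:,\mathcal{Z}^c]},\qquad \R=\A_{[\mathcal{Z}^r,:]},\qquad \W=\A_{[\mathcal{Z}^r,\mathcal{Z}^c]}.
\]
Assign each row $i$ to a cluster $s^r(i)\in\{1,\dots,k\}$ and each column $j$ to a cluster $s^c(j)\in\{1,\dots,k\}$, in any manner. Their representatives are the sampled row $\bar\imath=\mathcal{Z}^r(s^r(i))$ and the sampled column $\bar\jmath=\mathcal{Z}^c(s^c(j))$. Let $T$ be the largest size of a row or column cluster. The encoding errors are
\[
e^r=\sum_{i=1}^m\|\p_i-\p_{\bar\imath}\|^2,\qquad
e^c=\sum_{j=1}^n\|\q_j-\q_{\bar\jmath}\|^2 .
\]
The data dependent constant $\theta$ of \cite{cabs} is the constant in the Lipschitz inequality
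\begin{equation}\label{eq:lip}
(\A_{ij}-\A_{i'j'})^2\le\theta\left(\|\p_i-\p_{i'}\|^2+\|\q_j-\q_{j'}\|^2\right)
\end{equation}
(Proposition~2 there). We allow \emph{any} $\theta\ge0$ for which (\ref{eq:lip}) holds, including the smallest. One valid choice is $\theta=\max_i\|\p_i\|^2+\max_j\|\q_j\|^2$, by Cauchy--Schwarz applied to $\A_{ij}-\A_{i'j'}=\langle\p_i-\p_{i'},\q_j\rangle+\langle\p_{i'},\q_j-\q_{j'}\rangle$. We write $\|\cdot\|_2$ for the spectral norm and $^\dagger$ for the Moore--Penrose inverse.

\begin{theorem}\label{thm}
For every sampling, every cluster assignment, and every $\theta\ge0$ satisfying (\ref{eq:lip}),
\begin{equation}\label{eq:new}
\|\A-\C\W^\dagger\R\|_F\le\sqrt{5k\theta T}\,\sqrt{e^r+e^c}+k\theta\,\|\W^\dagger\|_2\sqrt{e^re^c}.
\end{equation}
In particular, (\ref{eq:old}) holds with the same $\theta$.
\end{theorem}

The proof is in Section~\ref{s:proof}. Nothing is assumed about the rank of $\W$ or the balance of the clusters. The right side of (\ref{eq:new}) is at most $1/T$ times that of (\ref{eq:old}). Since $T\ge\max(m,n)/k$, the gain is large when few rows and columns are sampled.

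\subsection{Tightness of the Bound}

No further power of $k$ or $T$ can be removed. The next statement is not needed for Theorem~\ref{thm}, and is proved in Section~\ref{s:example}.

\begin{prop}\label{prop}
Fix $k\ge1$ and $T\ge2$. Suppose that the numbers $a,b$ satisfy
\[
\|\A-\C\W^\dagger\R\|_F\le a\sqrt{k\theta T}\,\sqrt{e^r+e^c}+b\,k\theta\,\|\W^\dagger\|_2\sqrt{e^re^c}
\]
for all instances with these values of $k$ and $T$. Then $a\ge1/\sqrt2$ and $b\ge1/2$.
\end{prop}

\section{Conclusion and Future Work}

The encoding bound for bilateral sketching follows from comparing a least-squares fit with a cluster assignment. Working with whole matrices shortens the proof and gives the right dependence on $k$ and $T$. We have not determined the best absolute constants: in the notation of Proposition~\ref{prop}, Theorem~\ref{thm} gives $a=\sqrt5$ and $b=1$.

\section{Proof of Theorem~\ref{thm}}\label{s:proof}

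Let $\S\in\{0,1\}^{m\times k}$ have its ones at the positions $(i,s^r(i))$, and let $\H\in\{0,1\}^{k\times n}$ have its ones at $(s^c(j),j)$. The matrices $\S^\top\S$ and $\H\H^\top$ are diagonal and list the cluster sizes, so $\|\S\|_2,\|\H\|_2\le\sqrt T$. Put $\alpha=\sqrt{k\theta e^r}$ and $\beta=\sqrt{k\theta e^c}$.

By (\ref{eq:lip}), we have $\sum_i(\A_{ij}-\A_{\bar\imath j})^2\le\theta e^r$ in every column $j$, and $\sum_j(\A_{ij}-\A_{i\bar\jmath})^2\le\theta e^c$ in every row $i$. Summing over all $n\le kT$ columns, over the $k$ sampled columns, and over the $k$ sampled rows gives, respectively,
\[
\|\A-\S\R\|_F\le\sqrt T\alpha,\qquad
\|\C-\S\W\|_F\le\alpha,\qquad
\|\R-\W\H\|_F\le\beta .
\]
The matrix $\X=\W^\dagger\R$ minimizes $\|\R-\W\X\|_F$, so it fits at least as well as $\H$. Also $\X=\W^\dagger\W\H+\W^\dagger(\R-\W\H)$, where $\W^\dagger\W$ is an orthogonal projector. Hence
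\[
\|\R-\W\X\|_F\le\beta,\qquad \|\X\|_2\le\sqrt T+\|\W^\dagger\|_2\,\beta .
\]
The triangle inequality along (\ref{eq:chain}) now gives
\begin{align*}
\|\A-\C\X\|_F
&\le\|\A-\S\R\|_F+\|\S\|_2\|\R-\W\X\|_F+\|\S\W-\C\|_F\|\X\|_2\\
&\le\sqrt T\,(2\alpha+\beta)+\|\W^\dagger\|_2\,\alpha\beta .
\end{align*}
Since $2\alpha+\beta\le\sqrt{5(\alpha^2+\beta^2)}$, this proves (\ref{eq:new}). Inequality (\ref{eq:old}) follows because $T\ge1$ and $\|\W^\dagger\|_2\le\|\W^\dagger\|_F$. \hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{s:example}

Take $m=n=kT$. Use the same $k$ clusters of size $T$ for rows and columns, and sample one index from each cluster as its representative. Let $u_i=0$ if $i$ is sampled and $u_i=1$ otherwise. For $t\ge0$ put
\[
\p_i=(t+u_i,\,1),\qquad \q_j=(1,\,u_j),\qquad\text{so that}\qquad \A_{ij}=t+u_i+u_j .
\]
Then (\ref{eq:lip}) holds with $\theta=2$. Both encoding errors equal $e=k(T-1)$, and $\W=t\,\mathbf{1}\mathbf{1}^\top$.

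If $t=0$, then $\W^\dagger=0$. The squared error is $\|\A\|_F^2\ge\sum_{i,j}(u_i^2+u_j^2)=2kTe$, while the assumed bound on the error is $a\sqrt{4kTe}$. Thus $a\ge1/\sqrt2$.

If $t>0$, then $\W^\dagger=\mathbf{1}\mathbf{1}^\top/(tk^2)$ and $\|\W^\dagger\|_2=1/(tk)$. The sketch has entries $(t+u_i)(t+u_j)/t=\A_{ij}+u_iu_j/t$, so the error is $e/t$. The assumed bound reads $e/t\le a\sqrt{4kTe}+2be/t$. Letting $t\to0$ gives $b\ge1/2$. \hfill$\square$

\medskip
The same example justifies the remark after (\ref{eq:entry}). With $t=0$ and $T=2$, we have $\epsilon_1=\sqrt k$ at all $2k^2$ entries of the unsampled rows, whichever $i'$ is chosen. The Frobenius bound obtained from (\ref{eq:entry}) is therefore at least $\sqrt2\,k^{3/2}$, whereas the right side of (\ref{eq:old}) is $\sqrt{192}\,k$.

\end{document}
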